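# Weak Convergence of AC–DC Joint Diagonalization Under Uniform Conditioning: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—The AC–DC algorithm performs non-orthogonal joint diagonalization by alternating minimization of a weighted least-squares criterion. Yeredor's weak convergence theorem asserts that its parameter updates tend to zero. We give a short proof, based on completing a square and on the triangle inequality, that treats the Hermitian and symmetrical problems together. Column updates are measured up to their inherent phase or sign, and the eigenvalues and eigenvalue gaps that govern the individual iterations are assumed to be bounded away from zero. This uniformity is what the original argument tacitly uses. It cannot be omitted: in a $2\times2$ example that satisfies all the originally stated assumptions, one parameter moves by at least 1 in every full iteration.**

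***Index Terms*—Alternating minimization, blind source separation, convergence, joint diagonalization.**

## I. Introduction

Let $A_1,\dots,A_K\in\mathbb C^{N\times N}$ be target matrices with positive weights $w_1,\dots,w_K$. We wish to fit them with a matrix $B=[b_1\cdots b_N]$ and diagonal matrices $\Lambda_k=\operatorname{diag}\{\lambda_1^{[k]},\dots,\lambda_N^{[k]}\}$ by minimizing

$$C=\sum_{k=1}^K w_k\|A_k-B\Lambda_kB^\dagger\|_F^2. \tag{1}$$

In the "Hermitian" problem, the $A_k$ are Hermitian, the $\Lambda_k$ are real, and $\dagger$ is the conjugate transpose. In the "symmetrical" problem, the $A_k$ are complex symmetric, the $\Lambda_k$ are complex, and $\dagger$ is the transpose.

Each iteration of Yeredor's AC–DC algorithm [1] minimizes $C$ exactly over one block of parameters. An AC iteration updates one column of $B$ by solving an eigenvalue problem. A DC iteration updates all the $\Lambda_k$ by linear least squares (LS). The convergence theorem of [1] consists of two claims.

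- **(W1)** In each iteration, for every small $\epsilon>0$ there is a $\delta>0$ such that any value of the block whose cost is within $\delta$ of the minimum lies within $\epsilon$ of the minimizer [1, (28)].
- **(W2)** The norms of the updates eventually stay below any given threshold [1, (29)].

The stated assumptions are that the largest eigenvalue is simple in every AC iteration and that the normal matrix is nonsingular in every DC iteration. For (W2), the admissible range of $\epsilon$ is also assumed not to shrink to zero. In the Appendix of [1], this amounts to keeping the updated columns bounded away from zero.

The only proof we know of is the one in [1]. It writes the column in polar form, bounds the cost in these coordinates, and returns to the Euclidean norm through two lemmas and a case distinction. The symmetrical case is left to analogy. The textbook compactness argument for block descent [2] works at cluster points of the iterates, which need not exist here.

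Several related ideas appear elsewhere. Bounding a squared update by the decrease in cost, and then summing, is standard; see Xu and Yin [3] and Uschmajew [4], where uniform conditioning assumptions also appear. For vectors of fixed norm, such bounds in terms of an eigenvalue gap were given by Vu and Lei [5] and by Xu [6, Th. 2.8], who also selects the optimizer nearest to the current iterate. Tu *et al.* [7] gave a related bound for exact low-rank factorization. None of these results is used below.

Our proof rests on one observation. The AC minimizers form the intersection of a sphere with a subspace through its center, and the excess cost controls the distance to each of the two. The square that we complete also appears in [1, (42)]. The triangle inequality then replaces the polar coordinates, both lemmas, the case distinction, and the restriction to small $\epsilon$.

Two points in the statement of [1] need correction.

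- The deduction of (W2) from (W1) requires $\delta$ to be independent of the iteration. The stated assumptions do not ensure this, and under them alone (W2) is false. We prove (W2) under a condition that, given those assumptions, is equivalent to the missing uniformity.
- Columns must be compared up to phase or sign, as is in effect done after [1, (37)]. With the phase normalization prescribed in [1], (W1) holds exactly when the first entry of the new column is nonzero.

Sections II and III bound a single update in the two problems, and Section IV-A completes the proof. The rest of Section IV and the example in Section V justify the two corrections and are not needed for the proof.

## II. Bounding a Single Update

We begin with the Hermitian problem.

### A. AC Phase

Fix all parameters except the $l$th column, which we denote by $x$. Put $\tilde A_k=A_k-\sum_{j\ne l}\lambda_j^{[k]}b_jb_j^\dagger$. Expanding (1) gives $C=\text{const}+f(x)$, where

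$$f(x)=p\|x\|^4-2x^HPx,\qquad P=\sum_k w_k\lambda_l^{[k]}\tilde A_k,\qquad p=\sum_k w_k|\lambda_l^{[k]}|^2. \tag{2}$$

Let $\mu$ be the largest eigenvalue of $P$ and let $E$ be its eigenspace. Let $\kappa>0$ be the gap between $\mu$ and the next distinct eigenvalue (take $\kappa=\mu$ if there is none). Suppose that $\mu>0$, which forces $p>0$. The AC iteration returns a point of

$$M=\{y\in E:\|y\|=r\},\qquad r=\sqrt{\mu/p}.$$

*Lemma 1:* For every $x$ and every $y\in M$,

$$\min\{\mu,\kappa\}\operatorname{dist}(x,M)^2\le 3\,[f(x)-f(y)]. \tag{3}$$

*Proof:* Write $x=u+v$ with $u\in E$ and $v\perp E$, and put $a=\big|\|x\|-r\big|$. Since $f(y)=-pr^4$ and $p(\|x\|+r)^2\ge pr^2=\mu$,

$$f(x)-f(y)=p\big(\|x\|^2-r^2\big)^2+2x^H(\mu I-P)x\ \ge\ \mu a^2+2\kappa\|v\|^2. \tag{4}$$

Moving from $x$ to $u$, and then radially to $M$, shows that

$$\operatorname{dist}(x,M)\le\|v\|+\big|\|u\|-r\big|\le a+2\|v\|.$$

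Finally, $(a+2\|v\|)^2\le3(a^2+2\|v\|^2)$ by the Cauchy–Schwarz inequality. ∎

If $\mu$ is simple, then $M$ consists of the new column and its multiples by unit-modulus scalars.

### B. DC Phase

Let $H$ be the matrix with columns $\operatorname{vec}\{b_jb_j^\dagger\}$, and let $\boldsymbol\lambda_k$ be the diagonal of $\Lambda_k$. Then $C=\sum_kw_k\|\operatorname{vec}\{A_k\}-H\boldsymbol\lambda_k\|^2$. The residuals of the LS solutions $\boldsymbol\lambda_k^+$ are orthogonal to the range of $H$, so

$$C(\boldsymbol\lambda)-C(\boldsymbol\lambda^+)=\sum_kw_k\|H(\boldsymbol\lambda_k-\boldsymbol\lambda_k^+)\|^2\ge\nu\,\|\boldsymbol\lambda-\boldsymbol\lambda^+\|^2. \tag{5}$$

Here $\boldsymbol\lambda$ stacks the $\boldsymbol\lambda_k$, and $\nu$ is $\min_kw_k$ times the smallest eigenvalue of $H^HH$.

## III. "Symmetrical" Problem

Inequality (5) holds without change. In the AC phase, the quadratic term of (2) becomes $-2\operatorname{Re}\{x^TPx\}$, where $P=\sum_kw_k\lambda_l^{[k]}\tilde A_k^*$ is complex symmetric. Identifying $x$ with $\xi=(\operatorname{Re}x,\operatorname{Im}x)\in\mathbb R^{2N}$, we get

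$$f=p\|\xi\|^4-2\xi^T\tilde P\xi,\qquad \tilde P=\begin{bmatrix}\operatorname{Re}P&-\operatorname{Im}P\\-\operatorname{Im}P&-\operatorname{Re}P\end{bmatrix}.$$

This is (2) for the real symmetric matrix $\tilde P$, so Lemma 1 applies with $\mu$, $\kappa$, and $E$ taken from $\tilde P$. If $\mu$ is simple, then $M$ consists of the new column and its negative.

## IV. Convergence

### A. Main Result

The AC and DC iterations may be interlaced in any order. Let $C^{[n]}$ be the cost after $n$ iterations. For $n\ge0$, let $\theta_n$ and $\theta_n^+$ be the old and new values of the block that is updated next, and let $C_n(\theta)$ be the cost as a function of that block. Define

$$d(\theta,\theta')=\min_\omega\|\theta-\omega\theta'\|,$$

where $\omega$ ranges over the unit circle in a Hermitian AC iteration, $\omega=\pm1$ in a symmetrical AC iteration, and $\omega=1$ in a DC iteration.

Thus $d_n=d(\theta_n,\theta_n^+)$ is the ordinary norm of the update when the free phase or sign of each new column is chosen to match the old column. This choice has no effect on the $\Lambda_k$, on the products $b_lb_l^\dagger$, or on $C$.

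We use the uniqueness assumption of [1], together with the positivity of $\mu$ that its nonzero columns imply.

**(U)** In every AC iteration, $\mu$ is simple and positive. In every DC iteration, $H^HH$ is nonsingular.

Put $\sigma_n=\min\{\mu,\kappa\}$ for an AC iteration and $\sigma_n=\nu$ for a DC iteration. Under (U), every $\sigma_n$ is positive.

*Theorem 1:* Assume (U), in either the Hermitian or the symmetrical problem.

1. In the distance $d$, (W1) holds for every $\epsilon>0$, with $\delta=\sigma_n\epsilon^2/3$.
2. The updates satisfy $\sum_n\sigma_nd_n^2\le3C^{[0]}$.
3. If, in addition, $\sigma=\inf_n\sigma_n>0$, then at most $3C^{[0]}/(\sigma\epsilon^2)$ iterations have $d_n\ge\epsilon$. In particular, (W2) holds in the distance $d$.

*Proof:* By (3) and (5), every $\theta$ satisfies

$$\sigma_n\,d(\theta,\theta_n^+)^2\le3\,[C_n(\theta)-C_n(\theta_n^+)].$$

This gives part 1. For $\theta=\theta_n$, the right-hand side is $3(C^{[n]}-C^{[n+1]})$. Summing over $n$ and using $C\ge0$ gives part 2, and part 3 follows. ∎

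For completeness, if $\mu\le0$ and $p>0$, the new column is zero and $f(x)\ge p\|x\|^4$. In that case (W1) holds with $\delta=p\epsilon^4$.

### B. The Uniformity Condition

The argument of [1] obtains (W2) by applying (W1) with a single $\delta$ to all large $n$. The condition in part 3 asks for no more than this.

*Proposition 1:* Assume (U), and let $\epsilon>0$ be smaller than the norm $r$ of every updated column. A single $\delta>0$ serves in (W1), in the distance $d$, for this $\epsilon$ and all $n$ if and only if $\inf_n\sigma_n>0$.

*Proof:* Sufficiency is part 1 of Theorem 1. For necessity, note that every point at distance at least $\epsilon$ from the minimizer has excess cost at least $\delta$.

In a DC iteration, take a $k$ of least weight and displace $\boldsymbol\lambda_k^+$ by $\epsilon$ along a unit eigenvector for the smallest eigenvalue of $H^HH$. (In the Hermitian problem, $H^HH$ is real, so this vector can be taken real.) The excess cost is $\nu\epsilon^2$.

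In an AC iteration, let $\beta$ and $\beta'$ be unit eigenvectors for $\mu$ and $\mu-\kappa$. The points $(r-\epsilon)\beta$ and $\sqrt{r^2-\epsilon^2}\,\beta+\epsilon\beta'$ are at distance at least $\epsilon$ from $M$. By the identity in (4), their excess costs are at most $4\mu\epsilon^2$ and $2\kappa\epsilon^2$, respectively. If there is no second eigenvalue, only the first point is needed.

Hence $\sigma_n\ge\delta/(4\epsilon^2)$ for all $n$. ∎

### C. The Phase Normalization

In the Hermitian problem, [1] makes the first nonzero entry of each column real and positive. The necessity in Proposition 1 persists for Euclidean distances under this normalization, because normalizing a test point preserves its cost and $d$ never exceeds the Euclidean distance.

Let $y$ be the normalized new column, and let $x$ be any normalized vector.

Suppose first that $y_1>0$, and choose $\omega$ with $\|x-\omega y\|=d=d(x,y)$. Then $|x_1-\omega y_1|\le d$. Since $x_1\ge0$, also $|x_1-y_1|\le d$. Therefore $|1-\omega|\,y_1\le2d$, and

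$$\|x-y\|\le(1+2r/y_1)\,d(x,y).$$

So Theorem 1 gives (W1) for the normalized columns themselves. Under the condition of part 3, it also gives (W2) for them whenever $y_1/r$ stays bounded away from zero.

Suppose instead that $y_1=0$. The vectors $x=\eta e_1-y$, $\eta>0$, are normalized, and their cost tends to the minimum as $\eta\to0$. Yet $\|x-y\|\ge2r$, so (W1) is false under this normalization.

## V. A Nonconvergent Example

We now show that uniformity cannot be dropped, even with the usual schedule of one full AC sweep per DC iteration.

*Proposition 2:* Take the Hermitian problem with $N=2$, $K=1$, $w_1=1$, and $A_1=\operatorname{diag}\{3,2\}$. Start from

$$b_1=(1,0)^T,\qquad b_2=(1,1)^T/\sqrt2,\qquad\Lambda_1=\operatorname{diag}\{1,-2\}.$$

Repeatedly perform an AC iteration on $b_1$, an AC iteration on $b_2$, and a DC iteration. Then (U) holds and $\|b_1\|^2,\|b_2\|^2\ge1/2$ throughout. Nevertheless, every DC iteration lowers $\lambda_2^{[1]}$ by at least 1.

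The proof is in the Appendix. All the stated assumptions of [1] hold, but (W2) fails. The failure occurs in the diagonal entries, so no phase convention can remove it. Repeating $A_1$ and $\Lambda_1$ gives the same example for any $K$ and any weights.

The two rank-one terms grow without bound while nearly canceling each other. This resembles the degeneracy known from three-way factor analysis [8].

## VI. Conclusion

An AC iteration with a small decrease in cost must start near both a sphere and a subspace through its center, and hence near their intersection. Together with the usual LS identity, this proves weak convergence of AC–DC, up to phase or sign, whenever the iterations are uniformly conditioned. It also bounds the number of large updates. Uniqueness of each individual minimizer is not sufficient, even when the columns stay bounded away from zero.

As in [1], convergence of the parameters themselves is not claimed. The proof of Theorem 1 does not use the squareness of $B$, so it also covers the reduced problem with fewer columns than rows.

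## Appendix: Proof of Proposition 2

All quantities can be taken real. Write $A=A_1$, $\lambda_l=\lambda_l^{[1]}$, $u_l=b_l/\|b_l\|$, and $U_l=u_lu_l^T$. Then

$$B\Lambda_1B^T=sU_1-tU_2,\qquad s=\lambda_1\|b_1\|^2,\qquad t=-\lambda_2\|b_2\|^2.$$

We use two facts about a real unit vector $u$ and a number $\tau>0$.

- **(a)** The smaller eigenvalue of $A+\tau uu^T$ and the larger eigenvalue of $A-\tau uu^T$ lie in $[2,3]$. This follows from $2I\preceq A\preceq3I$ and the Rayleigh quotient at a vector orthogonal to $u$.
- **(b)** If $u$ is not an eigenvector of $A$, then no eigenvector of $A\pm\tau uu^T$ is parallel to $u$ or is an eigenvector of $A$. Otherwise it would be a common eigenvector of $A$ and $uu^T$. Then $u$ would be parallel or orthogonal to an eigenvector of $A$, and in dimension two this makes $u$ an eigenvector of $A$.

We show by induction that each full iteration starts with $s>0$, with $t\ge2$, and with $u_2$ not an eigenvector of $A$. This holds initially. Below, $u_l$ and $U_l$ always denote the most recent values.

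*First AC iteration:* Here $P=\lambda_1(A+tU_2)$ with $\lambda_1>0$. By (a) and the trace, the eigenvalues of $A+tU_2$ are

$$\rho\in[2,3]\quad\text{and}\quad s'=5+t-\rho\ge4.$$

So $\mu=\lambda_1s'$ is simple and positive. The iteration replaces $s$ with $s'$, multiplies $\|b_1\|^2$ by $s'/s$, and leaves the cost at $\rho^2$.

*Second AC iteration:* Here $P=\lambda_2(A-s'U_1)$ with $\lambda_2<0$. The eigenvalues of $A-s'U_1$ are $\rho'\in[2,3]$ and $-t'$, where

$$t'=t-(\rho-\rho')\ge t-1\ge1. \tag{6}$$

So $\mu=|\lambda_2|t'$ is simple and positive. The iteration replaces $t$ with $t'$ and multiplies $\|b_2\|^2$ by $t'/t$. It leaves the residual $\rho'(I-U_2)$, whose cost is $\rho'^2$.

By two applications of (b), the new $u_2$ is not an eigenvector of $A$, and $c=(u_1^Tu_2)^2<1$. Hence $U_1$ and $U_2$ are linearly independent, and $H^HH$ is nonsingular.

*DC iteration:* The new residual $R=A-s''U_1+t''U_2$ is the component of $\rho'(I-U_2)$ orthogonal to $U_1$ and $U_2$. Since $\operatorname{Tr}\{U_1U_2\}=c$,

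$$R=\rho'\Big(I-\frac{U_1+U_2}{1+c}\Big),\qquad s''=s'+\frac{\rho'}{1+c},\qquad t''=t'+\frac{\rho'c}{1+c}.$$

Evaluate both expressions for $R$ at a unit vector $z\perp u_1$, for which $z^TU_2z=1-c$. This gives

$$2(t''-t')=\frac{2\rho'c}{1+c}=z^TRz=z^TAz+t''(1-c)\ge2. \tag{7}$$

By (6) and (7), $t''\ge t'+1\ge t$. Also $s''>0$, which completes the induction and establishes (U).

*Column norms:* After a DC iteration, $u_1^TRu_1=0$. The next full iteration therefore starts with $s=u_1^T(A+tU_2)u_1\le s'$. The inequality $s\le s'$ also holds in the first full iteration, where $s=1$. Thus $\|b_1\|$ never decreases from its initial value 1.

The cost never increases, so the successive values of $\rho$ and $\rho'$ form a nonincreasing sequence in $[2,3]$. The differences $\rho-\rho'$ are therefore nonnegative and sum to at most 1. By (6), each factor $t'/t$ lies in $[1-(\rho-\rho')/2,\,1]$. Since $\prod_i(1-a_i)\ge1-\sum_ia_i$ for $a_i\in[0,1]$, we obtain $1/2\le\|b_2\|^2\le1$ throughout.

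Finally, by (7), each DC iteration lowers $\lambda_2$ by $(t''-t')/\|b_2\|^2\ge1$. ∎
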